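# Quantum Exploration of Multi-Armed Bandits with Few Inverse Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum algorithm for best-arm identification runs the bandit oracle backwards about as often as forwards. We ask how many inverse queries are really needed, and determine the whole tradeoff up to poly-logarithmic factors. Consider $n$ arms with gap at least $\Delta$, and let $H=n/\Delta^2$. If at most $S$ queries may be inverse, where $1\le S\le\sqrt H$, the optimal total number of queries is
$$\tilde\Theta\Bigl(\min\Bigl\{H,\ \frac{H}{S\Delta^2},\ \frac{\sqrt n\,H}{S},\ \frac{H^2}{S^3}\Bigr\}\Bigr).$$
For a single arm our bounds match up to constants: amplitude estimation with error $\epsilon$ takes $\Theta(1/(S\epsilon^2))$ queries for $1\le S\le1/\epsilon$.

## 1 Introduction

Best-arm identification asks which of $n$ coins has the largest bias. Wang, You, Li, and Childs (2021) showed that coherent access to the coins reduces the cost of this task quadratically.

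Their oracle emits an arbitrary junk state along with each reward. Their algorithm tolerates the junk because it is built from amplitude amplification and estimation, in which about half of the queries run the oracle backwards. The two directions need not cost the same. When the arms are physical processes, reversing one can be much harder than running it, and Tang and Wright (2025) proved that amplitude estimation loses its speedup when reversal is forbidden. This paper studies the range in between, where inverse queries are available but scarce.

**Problem setup.** There are $n\ge2$ arms with unknown biases $p_i\in[0,1]$. The largest bias exceeds all others by at least a known $\Delta\in(0,1/8]$. We write $H=n/\Delta^2$, the order of the classical sample complexity. The oracle is $\mathcal O=\sum_i|i\rangle\langle i|\otimes U_i$, where
$$U_i|0\rangle_B|0\rangle_J=\sqrt{1-p_i}\,|0\rangle_B|u_i\rangle_J+\sqrt{p_i}\,|1\rangle_B|v_i\rangle_J.\tag{1}$$

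A *$(T,S)$-algorithm* makes at most $T$ controlled queries to $\mathcal O$ or $\mathcal O^\dagger$, of which at most $S$ are to $\mathcal O^\dagger$. It must output the best arm with probability at least $2/3$. This is required for every size of $J$, all junk states $u_i,v_i$, and all unitaries satisfying (1). We count only queries. Tildes hide factors polynomial in $\log H$.

**Contributions.** Define
$$Q(S)=\min\Bigl\{H,\ \frac{H}{S\Delta^2},\ \frac{\sqrt n\,H}{S},\ \frac{H^2}{S^3}\Bigr\}.$$

**Theorem 1.** *For $1\le S\le\sqrt H$, the least $T$ for which a $(T,S)$-algorithm exists is $\tilde\Theta(Q(S))$.*

The endpoints are the classical complexity $H$ and the quantum complexity $\sqrt H$. Between them, the theorem says the following, up to logarithms.

- If $n$ or $\Delta$ is constant, $S$ inverse queries in the entire computation divide the classical cost by $S$.
- In general, inverse queries are useless until $S$ reaches $\min\{\sqrt n,\Delta^{-2}\}$.
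- The tradeoff ends with a cubic segment. For example, when $\Delta=n^{-1/2}$, the cost is $n^2$ until $S=n^{1/2}$, then $n^{5/2}/S$ until $S=n^{3/4}$, and then $n^4/S^3$.

For one arm we remove the logarithms.

**Theorem 2.** *Let $\epsilon\le1/24$ and $1\le S\le1/\epsilon$. Estimating the bias of an arm to within $\epsilon$, with probability $2/3$ and at most $S$ inverse queries, takes $\Theta(1/(S\epsilon^2))$ queries.*

Our algorithms use one inverse query to make a special input state, which is then shared among many forward queries. From this we build a threshold test that rarely needs the inverse when the arm is below the threshold. All arms can then draw on one small budget of inverse queries. The lower bound is an adversary argument whose weight is a smoothly truncated square root of a likelihood ratio.

**Related work.** The classical complexity is $\Theta(H)$ (Even-Dar, Mannor, and Mansour 2002; Mannor and Tsitsiklis 2004). With unrestricted inverses, Wang et al. (2021) obtain $\tilde\Theta(\sqrt H)$, together with an instance-dependent refinement. Buchholz, Kübler, and Schölkopf (2025) show that the speedup disappears if the randomness of the rewards is hidden and resampled at every query.

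The closest work is that of Tang and Wright (2025). For a $D$-dimensional oracle and $S=0$, they prove that amplitude estimation takes $\Omega(\min\{D,\epsilon^{-2}\})$ queries. Wang, Carolan, and Childs (2026) also study forward-only access. For $1\le S\ll\sqrt H$, the best bounds we know of for our problem were $O(H)$ and $\Omega(\sqrt H)$.

Tradeoffs between other oracles appear in Kimmel, Lin, and Lin (2015) and Belovs and Rosmanis (2020). Belovs and Yolcu (2023) give a general adversary framework for them. Search with $T$ classical and $S$ quantum queries requires $T+S^2=\Omega(n)$ (Rosmanis 2022). By Theorem 1, coherent forward queries behave very differently from classical ones.

We borrow several ideas. Our walk is the purifier of Belovs and Jeffery (2025), which simplifies that of Belovs, Jeffery, and Yolcu (2024). We add a slow drive and an analysis of which steps need the inverse. One search routine uses the Zeno scheme of Kwiat et al. (1995), and our subsampling follows Valiant and Vazirani (1986). Theorem 2 adapts squeezed-state interferometry (Caves 1981; Kitagawa and Ueda 1993). Like Tang and Wright, we analyze random diagonal unitaries with the recording method of Zhandry (2019).

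## 2 Preliminaries

**Definitions and notation.** We write $|\mathbf 0\rangle$ for the blank state of the oracle's registers, $\sigma_x,\sigma_z$ for Pauli matrices, and
$$R_\theta=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}.$$
Measurements are deferred to the end of a circuit. Each controlled query is a *slot*, and the slot is *requested* when its control is on.

A quantity is *negligible* if it can be made at most $H^{-c}$, for any constant $c$, by changing constant factors. All our circuits have $H^{O(1)}$ slots, so negligible errors may be summed over slots.

**Random phases and records.** Suppose a circuit depends on independent uniformly random phases. Its state is a trigonometric polynomial in them. We regard the vector of exponents as an additional register, the *record*. Multiplying by a phase increments the corresponding exponent. By Parseval's identity, measurement statistics on the other registers equal their averages over the phases.

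**Standard subroutines.** For a circuit $V$ and initial state $|\psi\rangle$, a Hadamard test outputs a sign whose mean is the real or imaginary part of $\langle\psi|V|\psi\rangle$.

If $1/2\le|\rho|^k\le1$, estimates of all $\rho^{2^j}$ with $2^j\le k$, each to within $1/10$, determine $\arg\rho$ to within $O(1/k)$ (Kitaev 1995).

Amplitude estimation determines a bias to within $1/(10s)$, with probability $0.95$, using $O(s)$ forward and inverse queries (Brassard et al. 2002).

## 3 Fast Quantum Algorithm with Few Inverse Queries

**Theorem 3.** *For $1\le S\le\sqrt H$ there is an $(\tilde O(Q(S)),S)$-algorithm.*

Fix a threshold $l\in[0,1]$ and a margin $d$. An arm is *low* if its bias is at most $l-d$, and *high* if its bias is at least $l+d$.

An *$(L,L^-,w)$-test* is a circuit for one arm with three properties:

1. It has at most $L$ slots, of which at most $L^-$ are inverse.
2. It accepts high arms and rejects low arms, with negligible error.
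3. On a low arm, each inverse slot is requested with probability at most $w$.

Classical sampling gives an $(\tilde O(d^{-2}),0,0)$-test. We construct a second test, and then give two ways to run a test on all arms. The four combinations give the four terms of $Q$. The lemmas of this section are proved in Appendix A.

### 3.1 Reflect and WalkTest

Fix an arm of bias $p$. Let $U$ be the one-query circuit that outputs, with equal probability, either the arm's reward or a known coin of bias $1-l$. Treating all its other qubits as junk,
$$U|\mathbf 0\rangle=\cos\theta\,|0\rangle|u\rangle+\sin\theta\,|1\rangle|v\rangle,\qquad \theta=\tfrac\pi4+\vartheta,\qquad \sin2\vartheta=p-l.$$
Define the *excited state*
$$|e\rangle=U^\dagger(-\sin\theta\,|0\rangle|u\rangle+\cos\theta\,|1\rangle|v\rangle).$$
It is orthogonal to $|\mathbf 0\rangle$. If $Z$ is $+1$ on reward 1 and $-1$ on reward 0, then
$$U^\dagger ZU|\mathbf 0\rangle=\sin2\vartheta\,|\mathbf 0\rangle+\cos2\vartheta\,|e\rangle.\tag{2}$$

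The subroutine **Excite** takes a qubit $q$ and a blank register. It applies $U^\dagger ZU$ if $q=1$, and then flips $q$ if the register is not blank. It fixes $|0\rangle_q|\mathbf 0\rangle$ and maps
$$|1\rangle_q|\mathbf 0\rangle\mapsto\cos2\vartheta\,|0\rangle_q|e\rangle+\sin2\vartheta\,|1\rangle_q|\mathbf 0\rangle.\tag{3}$$

We dispose of junk by storing it. When $U$ acts on the span of $|\mathbf 0\rangle$ and $|e\rangle$, the junk is $|u\rangle$ or $|v\rangle$ according to the reward bit. We push it onto one of two stacks, selected by that bit. The stacks are then in one of the orthonormal states
$$|h_0,h_1\rangle|u\rangle^{\otimes h_0}|v\rangle^{\otimes h_1},$$
padded with blanks. They act exactly as the record of two random phases.

Thus $U$ followed by a push can be analyzed as the *qubit* unitary $\Phi R_\theta$, from the basis $\mathbf 0,e$ to the reward basis. Here $\Phi=\mathrm{diag}(e^{i\phi_0},e^{i\phi_1})$ is uniformly random and is the same in every call. Our bounds hold for each fixed $\Phi$, and hence for the actual circuit.

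The next subroutine takes a batch size $N$ and an estimate $\hat\Phi$ of $\Phi$. Let $|w_N\rangle$ be the uniform superposition of $N$-bit strings of weight one. To *fail* is to set a fresh flag that switches off the rest of the current trial.

> **Algorithm 1: Reflect**, acting on a qubit $q$
> 1. Apply $\sigma_z$ to $q$.
> 2. Apply Excite to $q$ and the first of $N$ blank registers. Fail if $q=1$.
> 3. If that register is not blank, move it to a uniform superposition of the $N$ positions.
> 4. Apply $U$ to all $N$ registers and push their junk.
> 5. Apply $R_{\pi/4}^\dagger\hat\Phi^\dagger$ to each reward qubit.
> 6. Fail outside the span of $|0^N\rangle$ and $|w_N\rangle$. Map $|0\rangle_q|w_N\rangle$ to $|1\rangle_q|0^N\rangle$, fixing $|0\rangle_q|0^N\rangle$.

Reflect has $N+1$ forward slots. Its single inverse slot is requested only when $q=1$.

**Lemma 1 (Correctness of Reflect).** *Let $N,K\le H^{O(1)}$ be positive integers. There is a calibration procedure using $\tilde O(NK)$ forward queries that, except with negligible probability, does one of the following.*

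- *It outputs the sign of $p-l$.*
- *It outputs $\hat\Phi$ such that the non-failing part of Reflect is a contraction within $O(1/K)$ of the reflection about $|0\rangle+\frac z2|1\rangle$, for some $z$ with $\operatorname{Re}z=\sqrt N\vartheta$ and $|z|\le K^{-1/2}$.*

We now define a walk on sites $0,1,2,\dots$ and one extra state $\star$. Identify a pair of sites $(j,j+1)$ with a qubit by
$$|0\rangle_q=\frac{|j\rangle+|j+1\rangle}{\sqrt2},\qquad |1\rangle_q=\frac{|j+1\rangle-|j\rangle}{\sqrt2}.$$
For a constant $C_1$, set
$$\gamma=\frac{\sqrt N\,d}{4},\qquad a=\frac{C_1}{K\sqrt\gamma},\qquad a_t=\frac{at}{K}.$$
Step $t\in\{1,\dots,K\}$ has three parts:

1. Apply Reflect to the pairs $(0,1),(2,3),\dots$.
2. Apply Reflect to the pairs $(1,2),(3,4),\dots$, and multiply site 0 by $-1$.
3. Rotate $\star$ towards site 0 by the angle $\arcsin a_t$.

Each of the first two parts is one controlled call to Reflect. Let $x_t$ be the non-failing amplitude on $\star$ after $t$ steps, starting from $\star$.

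> **Algorithm 2: WalkTest**
> 1. Calibrate. If a sign is returned, answer accordingly.
> 2. Repeat $O(\log H)$ times: draw $t$ with probability proportional to $a_t$, and run a Hadamard test for $\operatorname{Re}x_{t-1}$.
> 3. Accept if the mean outcome is below $1/2$.

On a high arm, the walk has a stationary vector that draws amplitude from $\star$. On a low arm, little amplitude leaves $\star$. The part that does leave is nearly $|0\rangle_q$ on every pair, so it rarely requests the inverse.

**Lemma 2 (Correctness and complexity of WalkTest).** *Suppose $NK^2d^2\ge1$. After $K$ is multiplied by a suitable constant, WalkTest is an*
$$\bigl(\tilde O(NK),\ \tilde O(K),\ O((NK^2d^2)^{-2})\bigr)\text{-test}.$$

### 3.2 From tests to the best arm

The problem **Find** is to output the high arm from a set of at most $n$ arms, given that exactly one is high and all others are low.

**Lemma 3 (Complexity of Find).** *An $(L,L^-,w)$-test solves Find, with negligible error, in either of two ways.*

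- *Direct: $\tilde O(nL)$ queries, of which $\tilde O(L^-(1+nw))$ are inverse.*
- *Zeno, for any positive integer $m\le H^{O(1)}$: $\tilde O(L(m+n/m))$ queries, of which $\tilde O(mL+L^-nw/m)$ are inverse.*

*These query bounds hold even when the promise is violated.*

**Lemma 4 (Reduction to Find).** *Best-arm identification reduces to $\tilde O(1)$ calls to Find and to a one-arm test, all with margin $d=\Theta(\Delta/\log n)$.*

*Proof of Theorem 3.* By Lemma 4 it suffices to solve Find. We may replace $\Delta$ by $d$ in $H$ and $Q$, since this changes them only by poly-logarithmic factors. Use the row corresponding to the smallest term of $Q(S)$.

| Term | Test | Mode |
|---|---|---|
| $H$ | sampling | direct |
| $H/(Sd^2)$ | sampling | Zeno, $m=Sd^2$ |
| $\sqrt nH/S$ | walk, $N=H/(\sqrt nS^2)$, $K=S$ | direct |
| $H^2/S^3$ | walk, $N=1$, $K=\sqrt H/(Sd)$ | Zeno, $m=\sqrt nS^2/H$ |

Minimality of the chosen term and $S\le\sqrt H$ make every parameter at least 1, so rounding up costs a constant factor.

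The first two rows follow immediately from Lemma 3. In the third row, $NK^2d^2\ge\sqrt n$. Hence $w=O(1/n)$, and there are $\tilde O(S)$ inverse queries among $\tilde O(nNK)=\tilde O(\sqrt nH/S)$ queries.

In the fourth row, $K^2d^2\ge H/S^2\ge1$, so $w=O(S^4/H^2)$. Then
$$mK=O(S),\qquad Kn/m=O(H^2/S^3),\qquad Knw/m=O(S).$$

Since $Q(S)\ge S$, every row gives an $(\tilde O(Q(S)),\tilde O(S))$-algorithm. To use at most $S$ inverse queries, run it with $S/P$ in place of $S$ for a poly-logarithmic $P$, and note that $Q(S/P)\le P^3Q(S)$. If $S<P$, use the first row, since $Q(S)\ge H/S$. ∎

Appendix B gives the simpler one-arm algorithm behind Theorem 2.

## 4 Quantum Lower Bound

**Theorem 4.** *For $1\le S\le T$, every $(T,S)$-algorithm satisfies*
$$TS=\Omega(H)\qquad\text{and}\qquad T\,(T+nS)\Bigl(\ln^2(2S)+\frac{S^2}{n}\Bigr)=\Omega(H^2).$$
*A junk register of $O(\log T)$ qubits suffices for these bounds.*

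The four terms of the expanded product correspond to the four terms of $Q$. Hence $T=\Omega(Q(S)/\ln^2(2S))$. If $S>T$, first replace $S$ by $T$ and use that $Q$ is nonincreasing. Together with Theorem 3, this proves Theorem 1.

The proof compares two instances that differ in one arm. Random phases ensure that excited inputs can be obtained, up to a small error, only through inverse queries. They also keep a record of that arm's rewards.

An unweighted adversary argument would allow progress whenever the first run makes a forward query on a blank input and the second makes it on an excited input. We cancel this term by weighting each record with the square root of its likelihood ratio. The weight must be truncated where the ratio is large. A classical random-walk estimate bounds how often the first run reaches such records, and this produces the term $S^2/n$. The full proof is in Appendix C.

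## 5 Conclusions

We determined, up to poly-logarithmic factors, the worst-case cost of best-arm identification for every budget of at most $\sqrt H$ inverse queries. Three questions remain open.

- What is the tradeoff for a general profile of gaps? Our upper bound uses only the smallest gap.
- Which logarithmic factors in Theorem 1 are necessary?
- Is the same tradeoff possible with little memory? Our algorithms store their junk and keep registers for all arms at once.

## Appendix A: Proof Details of the Upper Bound

### Proof of Lemma 1

Let $k=NK$. A forward query on a blank input prepares the qubit $\Phi R_\theta|0\rangle$. Use $\tilde O(k)$ copies to estimate $\sin2\vartheta$ to within $k^{-1/2}/8$. If the estimate exceeds $k^{-1/2}/4$ in modulus, output its sign.

Otherwise $|\vartheta|\le k^{-1/2}/2$, and in particular $\sin2\theta>1/2$. Tomography with $\tilde O(k)$ further copies then determines $\phi_1-\phi_0$ to within $k^{-1/2}$. After correcting by this estimate, the phase gate is
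$$e^{i\alpha}\,\mathrm{diag}(e^{-i\varphi},e^{i\varphi}),\qquad|\varphi|\le k^{-1/2}/2.$$
The corrected qubit has overlap
$$\rho=e^{i\alpha}(\cos\varphi\cos\vartheta+i\sin\varphi\sin\vartheta)$$
with $|+\rangle$. Thus $|\rho|\ge1-1/(4k)$ and $\arg\rho=\alpha+O(1/k)$.

Hadamard tests on $2^j$ copies estimate $\rho^{2^j}$. Kitaev's procedure therefore finds $\alpha$ to within $O(1/k)$ using $\tilde O(k)$ forward queries. Let $\hat\Phi$ combine the two estimates. With $z_0=\vartheta+i\varphi$,
$$V:=R_{\pi/4}^\dagger\hat\Phi^\dagger\Phi R_\theta=e^{iO(1/k)}e^{i\varphi\sigma_x}R_\vartheta=\begin{pmatrix}1&-\bar z_0\\z_0&1\end{pmatrix}+O(1/k).$$

The compression of $V^{\otimes N}$ to the span of $|0^N\rangle,|w_N\rangle$ is
$$\begin{pmatrix}V_{00}^N&\sqrt N\,V_{01}V_{00}^{N-1}\\ \sqrt N\,V_{10}V_{00}^{N-1}&V_{11}V_{00}^{N-1}+(N-1)V_{01}V_{10}V_{00}^{N-2}\end{pmatrix}=\begin{pmatrix}1&-\bar z\\z&1\end{pmatrix}+O(1/K),$$
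where $z=\sqrt Nz_0$ satisfies $|z|\le K^{-1/2}$.

By (3), the first two steps of Reflect multiply the second column by $-\cos2\vartheta=-1+O(1/k)$. The resulting matrix is within $O(1/K+|z|^2)=O(1/K)$ of the reflection about $|0\rangle+\frac z2|1\rangle$. It is a contraction because it is a block of a unitary. ∎

### Proof of Lemma 2

The numbers of slots are immediate. Assume that the arm is low or high and that calibration returns a valid $\hat\Phi$. Then
$$2\gamma\le|\operatorname{Re}z|\le|z|\le K^{-1/2}.$$
In particular, if $2\gamma>K^{-1/2}$, calibration decides the arm and the walk can be omitted.

Put $\eta=1/(\gamma K)$. Then $|z|\le\eta$ and $a=C_1\eta\sqrt\gamma$. Multiplying $K$ by a constant makes $\eta$ smaller than any desired constant.

On the pair $(j,j+1)$, the ideal reflection is about
$$\xi_j=\frac{|j\rangle+\lambda|j+1\rangle}{\sqrt{1+|\lambda|^2}},\qquad\lambda=\frac{2+z}{2-z}.$$
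The quantity
$$\frac{1-|\lambda|^2}{1+|\lambda|^2}=\frac{-4\operatorname{Re}z}{4+|z|^2}\tag{4}$$
is at least $\gamma$ on a low arm and at most $-\gamma$ on a high arm.

Let $P_{\rm e}$ and $P_{\rm o}$ project onto the spans of the $\xi_j$ with even and odd $j$, respectively. The first two parts of a step ideally apply the unitary
$$W_0=(2P_{\rm o}-I)(2P_{\rm e}-I)$$
to the sites. Their actual non-failing part is a contraction $W=W_0+E$, where $\|E\|\le c_0/K$ for an absolute constant $c_0$. Fix $C_1=16(1+c_0)$. From here on, $|0\rangle$ denotes site 0.

**Case of a high arm.** The vector $f_+=\sum_j(-1/\bar\lambda)^j|j\rangle$ is orthogonal to every $\xi_j$, so $W_0f_+=f_+$. By (4), $\|f_+\|\le\gamma^{-1/2}$.

Write the non-failing state as $x_t|\star\rangle+Y_t$. Then
$$Y_t=WY_{t-1}+(a_tx_{t-1}+r_t)|0\rangle,\qquad|r_t|\le a_t^2.$$
Taking inner products with $f_+$ and summing over $t$ gives
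$$\Bigl|\sum_ta_tx_{t-1}\Bigr|\le(1+c_0)\gamma^{-1/2}+a\sum_ta_t.$$
Since $\sum_ta_t\ge C_1/(2\sqrt\gamma)$, the expected outcome of a trial is at most $1/8+a\le1/4$.

**Case of a low arm.** Let $f_-=\sum_j\lambda^j|j\rangle$. Then $\|f_-\|\le\gamma^{-1/2}$ and $(I-W_0)f_-=2|0\rangle$.

We first bound the resolvent. Let $X|j\rangle=|j+1\rangle$ and $\Sigma|j\rangle=(-1)^j|j\rangle$. Then
$$\Sigma(P_{\rm e}-P_{\rm o})=\frac{(I-\lambda X)(I+\bar\lambda X^\dagger)}{1+|\lambda|^2}.$$
Its Hermitian part is $(I-|\lambda|^2XX^\dagger)/(1+|\lambda|^2)\succeq\gamma I$. Also,
$$I-W_0=-2(2P_{\rm o}-I)(P_{\rm e}-P_{\rm o}).$$
Hence $G_0=(I-W_0)^{-1}$ exists and has norm at most $1/(2\gamma)$.

For $\eta\le1/c_0$, the operator $G=(I-W)^{-1}$ therefore satisfies $\|G\|\le1/\gamma$ and
$$G=G_0+GEG_0=G_0+G_0EG.$$
Since $G_0$ is normal, $\|G_0^\dagger|0\rangle\|=\|G_0|0\rangle\|=\|f_-\|/2$. It follows that $\|G^\dagger|0\rangle\|=O(\gamma^{-1/2})$.

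Put $g=G|0\rangle=f_-/2+GEf_-/2$ and $g'=GWg$. The preceding bounds give
$$\begin{aligned}\|g-f_-/2\|&=O(\eta\gamma^{-1/2}),&\qquad\langle0|g\rangle&=\tfrac12+O(\eta),\\ \|g'\|&=O(\gamma^{-3/2}),&\qquad\langle0|g'\rangle&=O(\gamma^{-1}).\end{aligned}\tag{5}$$

Define $y_t=a_tg-(a/K)g'$ for $t\ge0$. Direct substitution shows that
$$y_t=Wy_{t-1}+a_t|0\rangle.$$
By (5), $y_t=a_tf_-/2+O(\eta^2)$ in norm, and
$$\mu_t:=\langle0|Wy_{t-1}\rangle=-a_t/2+O(a\eta).$$

With $c_t=\sqrt{1-a_t^2}$, step $t$ maps $|\star\rangle+y_{t-1}$ to
$$(c_t-a_t\mu_t)|\star\rangle+y_t+(c_t-1)\mu_t|0\rangle=|\star\rangle+y_t+O(a^2\eta+a^3).$$
Here the terms $\pm a_t^2/2$ in the coefficient of $|\star\rangle$ cancel.

The steps are contractions, so these errors add. We have $Ka^2=O(\eta)$, $a=O(\eta)$, and $\|y_0\|=O(\eta^2)$. The non-failing state after step $t$ is therefore
$$|\star\rangle+\tfrac12a_tf_-+O(\eta^2).\tag{6}$$
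In particular, the expected outcome of a trial is at least $3/4$. Hoeffding's inequality now proves correctness in both cases.

It remains to bound the requests on a low arm. On every pair, $f_-$ is proportional to $|0\rangle_q+\frac z2|1\rangle_q$. The part of (6) with $q=1$ therefore has norm $O(|z|\eta+\eta^2)=O(\eta^2)$.

The first layer of reflections ideally fixes $f_-$, and its error on $a_tf_-$ is $O(\eta/K)=O(\eta^2)$. So (6) also holds before the second layer. Each inverse slot is thus requested with probability
$$O(\eta^4)=O((NK^2d^2)^{-2}).$$
This bound absorbs the negligible probability of faulty calibration. ∎

### Proof of Lemma 3

Consider running a one-arm circuit on all arms in lockstep, using separate registers. Suppose every low arm requests a given slot with probability at most $w'$.

The joint state is a product. The number of requests, if measured, would therefore be a sum of independent bits with mean at most $1+nw'$. By the Chernoff bound it exceeds $M=O(nw'+\log H)$ with negligible probability.

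Serve the slot with $M$ oracle calls. The $r$th call acts on the $r$th requesting arm, if there is one. Its index is computed from the control bits and erased afterwards. This agrees with the ideal operation except on a component of negligible norm. Summing over slots shows that the simulation has negligible error.

Applying this to the test itself proves the direct bound.

For the Zeno bound, give each arm a qubit initialized to 0, and call the arm *alive*. Repeat the following $m$ times on alive arms.

1. Rotate the qubit by $R_{\pi/(2m)}$.
2. If the qubit is 1, run the test on fresh workspace.
3. If the test rejected, set a fresh flag declaring the arm dead.
4. If the arm is still alive and the qubit is 1, run the test backwards.

On a high arm, steps 2–4 are negligibly far from the identity. That arm ends alive with its qubit equal to 1.

On a low arm, up to negligible error, the alive component has its qubit equal to 0 after every round. So we can identify the high arm by measuring at the end.

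A low arm requests each slot of step 2 with probability $O(1/m^2)$, and each inverse slot of that step with probability $O(w/m^2)$, up to negligible terms. Its requests in step 4 are negligible. The simulation above now gives the claimed bounds. ∎

### Proof of Lemma 4

Let $J=\lceil\log_2n\rceil$ and $d=\Delta/(8(J+1))$. We maintain an interval $[a,b]$ and an arm of bias at least $a$, such that every bias is at most $b$. Start with $[0,1]$ and any arm.

While $b-a\ge\Delta$, let $c=(a+b)/2$ and $c_j=c-2jd$. For every $0\le j<J$ and $0\le r\le J+3$, repeat the following $O(\log H)$ times:

1. Keep each arm independently with probability $2^{-r}$.
2. Run Find on the kept arms with threshold $c_j-d$.
3. Check its output with the one-arm test at threshold $c_J-d$.

Except with negligible probability, any accepted arm has bias above $c_{J+1}=c-\Delta/4$.

Conversely, suppose some bias is at least $c$. Let $n_j$ count the biases at least $c_j$. Since $n_0\ge1$ and $n_J\le2^J$, some $j<J$ has $n_{j+1}\le2n_j$. Take $r$ with $4n_j\le2^r<8n_j$. The promise of Find then holds with probability at least
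$$n_j2^{-r}(1-n_{j+1}2^{-r})\ge1/16.$$
Hence some arm is accepted, except with negligible probability.

If an arm is accepted, keep it and set $a=c-\Delta/4$. Otherwise set $b=c$. The invariant is preserved, and the interval shrinks to at most $3/4$ of its length. Once $b-a<\Delta$, the arm we hold is the best. ∎

## Appendix B: Amplitude Estimation with Few Inverse Queries

*Proof of Theorem 2.* Estimates of two arms to within $\epsilon$, amplified by taking medians, identify the better arm when the gap is $3\epsilon$. The lower bound thus follows from $TS=\Omega(H)$ in Theorem 4.

For the upper bound, classical sampling suffices when $S$ is below a constant. Otherwise choose an even $s=\Theta(S)$, with a small enough implied constant, and let $t\ge2s$.

Amplitude estimation with $O(s)$ queries gives $l$ such that $x=p-l$ satisfies $|x|\le1/(10s)$, with probability $0.95$. By (2), the Hermitian involution $U^\dagger ZU$ acts on the basis $\mathbf 0,e$ as
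$$A=x\sigma_z+\sqrt{1-x^2}\,\sigma_x.$$
One forward query measures this observable.

Let $|D_m\rangle$ be the uniform superposition of $t$-bit strings of weight $m$, and let $b_m=\sqrt{m(t-m+1)}$. The operator $X=\sum_j\sigma_x^{(j)}$ satisfies
$$X|D_m\rangle=b_{m+1}|D_{m+1}\rangle+b_m|D_{m-1}\rangle.$$
Set $c_0=1$ and $c_{m+2}=-c_mb_{m+1}/b_{m+2}$. Summing over even $m<s$, define
$$\chi'=\sum_m(1-m/s)\,c_m|D_m\rangle,\qquad\chi=\chi'/\|\chi'\|.$$

The numbers $|c_m|$ decrease because $t\ge2s$. The terms with $m\le s/2$ therefore give $\|\chi'\|^2\ge\frac18\sum_mc_m^2$. Moreover,
$$X\chi'=\frac2s\sum_mc_mb_{m+1}|D_{m+1}\rangle,\qquad b_{m+1}^2\le st.$$
Thus $\|X\chi\|^2\le32t/s$. Since $\chi$ is supported on weights at most $s$,
$$\Bigl\|\Bigl(\frac1t\sum_jA^{(j)}-x\Bigr)\chi\Bigr\|\le\frac{2s|x|}{t}+\sqrt{\frac{32}{st}}\le\frac6{\sqrt{st}}.$$

Prepare $\chi$ on ordinary qubits, and apply Excite at every position containing a 1. Routing these positions in superposition takes $s$ calls. By (3), the result has overlap at least $(1-x^2)^{s/2}$ with $\chi$ encoded in the basis $\mathbf 0,e$. Its trace distance from that state is at most $0.1$.

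Measure $A$ on all $t$ registers, and output $l$ plus the mean outcome. By Chebyshev's inequality, the error exceeds $24/\sqrt{st}$ with probability at most $0.05+0.1+1/16<1/3$. Taking
$$t=\max\{2s,\lceil576/(s\epsilon^2)\rceil\}=O(1/(S\epsilon^2))$$
completes the proof. ∎

## Appendix C: Proof Details of the Lower Bound

We prove Theorem 4. By a constant number of repetitions, assume that the error probability is a sufficiently small constant $\delta$.

**The hard oracles.** Let the junk register have dimension $D\ge2T^2$. Put
$$|\bar0\rangle=|0\rangle_B|0\rangle_J,\qquad|\bar1\rangle=|1\rangle_B\otimes\frac1{\sqrt D}\sum_j|j\rangle_J,$$
and call their span the *plane*. Set $U_i=\Phi_iR_{\theta_i}\Omega$, where:

- $\Omega$ multiplies $|1\rangle|j\rangle$ by a phase $\omega_j$ and fixes $|0\rangle|j\rangle$;
- $R_{\theta_i}$ rotates the plane, with $\sin^2\theta_i=p_i$;
- $\Phi_i$ multiplies $|\bar0\rangle$ and $|\bar1\rangle$ by phases $\alpha_{i,0}$ and $\alpha_{i,1}$.

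The last two operators fix the complement of the plane. All phases are independent and uniform. These oracles satisfy (1), and we include the phase records in the state.

Consider the part of the state in which a query is requested at index $i$. For a forward query, let $\psi^0,\psi^1$ be its components along $|\bar0\rangle,|\bar1\rangle$ just after $\Omega$. We define three weights for arm $i$.

- Its *forward weight* is the sum of $\|\psi^0\|^2+\|\psi^1\|^2$ over forward queries.
- Its *excited weight* is the corresponding sum of $\|\psi^1\|^2$.
- Its *inverse weight* is the sum, over inverse queries, of the squared norm of the input in the plane.

**Lemma 5.** *The excited weights of all arms sum to at most $3S$.*

*Proof.* Let $r\in\mathbb Z^D$ be the record of the phases $\omega_j$. Consider the expectation of $\sum_j\max\{-r_j,0\}$. It starts at zero, is nonnegative, and increases by at most 1 at an inverse query.

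At a forward query, it decreases by the squared norm of the requested component having input $|1\rangle|j\rangle$ with $r_j<0$. These squared norms therefore sum to at most $S$.

The rest of the requested component with reward bit 1 has $r_j\ge1$ after $\Omega$. Each record has at most $T$ positive entries. By Cauchy–Schwarz, applied for each record, this part has squared projection at most $T/D$ on $|\bar1\rangle$.

The total excited weight is thus at most $2S+2T^2/D\le3S$. ∎

Let $\epsilon=4\Delta\le1/2$, $\tau=T/n$, and $\sigma=S/n$. In instance $a$, arm 1 has bias $1/2+\Delta$ and all others have bias $1/2$.

By averaging and Lemma 5, some arm $i\ne1$ has forward weight $O(\tau)$ in run $a$, and excited and inverse weights $O(\sigma)$. Instance $b$ raises this arm's bias to $(1+\epsilon)/2$. Both instances have gap $\Delta$, and their best arms differ.

Let $h=(h_0,h_1)$ be the record of $\alpha_{i,0},\alpha_{i,1}$, and let $e_0,e_1$ be the unit vectors of $\mathbb Z^2$. Define
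$$\ell(h)=h_0+h_1,\qquad\zeta(h)=\frac{h_0}2\ln(1-\epsilon)+\frac{h_1}2\ln(1+\epsilon).$$
Fix an integer $k\ge1$. Let $\tau_*$ be the part of the forward weight of arm $i$ in run $a$ that lies on records with $\ell<k$ and $\zeta>1$.

**Lemma 6.** *In run $b$, the forward weight of arm $i$ on records with $\ell<k$ is at most $k+S$. In run $a$,*
$$\tau_*\le O\bigl(\sigma(1+\epsilon^2k^2)\bigr)+k\exp\Bigl(-\frac1{36\epsilon^2k}\Bigr).\tag{7}$$

*Proof.* We associate a classical Markov chain, started at $0$, with each run. Before a query, let $\pi(h)$ be the squared norm of the state on record $h$.

For a forward query, let $f_j(h)$ be the portion of $\pi(h)$ that enters $\Phi_i$ along $|\bar j\rangle$. The chain moves to $h+e_j$ with probability $f_j(h)/\pi(h)$, and otherwise stays. Inverse queries define backward moves to $h-e_j$ in the same way.

By induction, the chain always has distribution $\pi$. Forward and inverse weights are therefore expected numbers of moves.

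Let $B$ be the number of backward moves. By considering $\min\{\ell,k\}$, we see that at most $k+B$ forward moves start at $\ell<k$. Since $\mathbb EB\le S$, the first claim follows.

In run $a$ we have $\theta_i=\pi/4$, so $f_1-f_0=2\operatorname{Re}\langle\psi^0|\psi^1\rangle$ at each record. Assign the sign $+1$ to a move by $e_1$ and $-1$ to a move by $e_0$. Given that a forward move occurs, its sign has mean $\beta=(f_1-f_0)/(f_0+f_1)$, and
$$(f_0+f_1)\beta^2\le4\|\psi^1\|^2.$$
Let $Y$ be the sum of $\beta^2$ over the forward moves. Then $\mathbb EY=O(\sigma)$ and $\mathbb EB=O(\sigma)$.

A forward move increases $\zeta$ by at most $\epsilon/2$ times its sign. A backward move increases it by at most $\epsilon$. If $B\le k$, any visit to $\ell<k$ occurs after at most $2k$ forward moves. At such a visit,
$$\zeta\le\epsilon B+\frac\epsilon2\sqrt{2kY}+\frac\epsilon2M.$$
Here $M$ is the maximum partial sum of the centered signs of the first $2k$ forward moves.

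Consequently, a visit with $\ell<k$ and $\zeta>1$ requires
$$B>\min\Bigl\{k,\frac1{3\epsilon}\Bigr\},\qquad\text{or}\qquad Y>\frac2{9\epsilon^2k},\qquad\text{or}\qquad M>\frac2{3\epsilon}.$$
The centered signs are martingale differences of modulus at most 2. Markov's inequality and the maximal Azuma inequality bound the probability of such a visit by
$$P=O\bigl(\sigma(k^{-1}+\epsilon+\epsilon^2k)\bigr)+e^{-1/(36\epsilon^2k)}.$$
Finally, $\tau_*\le kP+\mathbb EB$, which gives (7). ∎

**The progress measure.** Fix a $C^2$ function $g$ such that $g,g',g''$ are bounded and $g(x)=e^x$ for $x\le2$. Let $\chi(\ell)$ be $1-\ell/k$ clipped to $[0,1]$. Define
$$F(h)=\chi(\ell(h))\,g(\zeta(h)),$$
and track $\langle\Psi_a|F|\Psi_b\rangle$, where $\Psi_a,\Psi_b$ are the states of the two runs.

This quantity starts at 1. Since $F$ commutes with the output measurement, its final modulus is at most $2\|g\|_\infty\sqrt\delta\le1/2$. It changes only when $\Phi_iR_{\theta_i}$ or its inverse acts.

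Write $R_a,R_b$ for the two rotations of arm $i$. A forward query changes the progress measure by
$$\sum_h\sum_{x,y\in\{0,1\}}\Gamma_{xy}(h)\,\langle\psi_a^x(h)|\psi_b^y(h)\rangle,$$
where
$$\Gamma(h)=R_a^\top\operatorname{diag}\bigl(F(h+e_0),F(h+e_1)\bigr)R_b-F(h)I.$$
An inverse query changes it by the negative of the same form, evaluated just after $R^\dagger\Phi_i^\dagger$.

The matrix $\Gamma$ vanishes for $\ell\ge k$. Put $g_\pm=g(\zeta+\frac12\ln(1\pm\epsilon))$. Then
$$\Gamma=\chi(\ell+1)\Gamma'+O(1/k)\,I,\qquad\Gamma'=R_a^\top\operatorname{diag}(g_-,g_+)R_b-g(\zeta)I.$$
We use three facts about $\Gamma'$.

1. Its norm is $O(\epsilon)$.
2. By Taylor expansion,
$$\Gamma'_{00}=\tfrac12\bigl(\sqrt{1-\epsilon}\,g_-+\sqrt{1+\epsilon}\,g_+\bigr)-g(\zeta)=O(\epsilon^2).$$
3. When $\zeta\le1$, we have $g_\pm=e^\zeta\sqrt{1\pm\epsilon}$, so
$$\Gamma'_{01}=\tfrac12\bigl(\sqrt{1-\epsilon}\,g_+-\sqrt{1+\epsilon}\,g_-\bigr)=0.$$

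Sum over all queries, using Cauchy–Schwarz and Lemmas 5 and 6. The second row of $\Gamma'$ involves only the excited weight of run $a$. The entry $\Gamma'_{01}$ pairs $\tau_*$ with the excited weight of run $b$. Inverse queries contribute $O((\epsilon+1/k)\sqrt{\sigma S})$. Since $\sigma\le\tau$, we obtain
$$\Bigl(\frac1k+\epsilon^2\Bigr)\sqrt{\tau(k+S)}+\epsilon\sqrt{\sigma(k+S)}+\epsilon\sqrt{\tau_*S}=\Omega(1).\tag{8}$$

**Choosing the cutoff.** Take $k=\lceil C\sqrt{\tau(\tau+S)}\,\rceil$ for a large constant $C$. Then
$$\frac{\tau(k+S)}{k^2}\le\frac1C+\frac1{C^2},$$
so the term with coefficient $1/k$ can be dropped from (8). Also $k=O(\tau+S)$, because $S\ge1$. Therefore
$$\epsilon^4\tau(\tau+S)+\epsilon^2\sigma(\tau+S)+\epsilon^2\tau_*S=\Omega(1).\tag{9}$$

We have $\sigma(\tau+S)\le2\tau S$ and $\tau_*=O(\tau)$. With $x=\epsilon^2\tau S$, the left side of (9) is $O(x^2+x)$. Thus $x=\Omega(1)$, which proves $TS=\Omega(H)$. It also shows that $k^2=\Theta(\tau(\tau+S))$.

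Fix a small constant $c>0$. If $\epsilon^2k\ge c/\ln(2S)$, then
$$\epsilon^4\tau(\tau+S)\ln^2(2S)=\Omega(1).$$

Otherwise, substitute (7) into (9). For sufficiently small $c$, both the first term of (9) and the contribution $\epsilon^2kS\,e^{-1/(36\epsilon^2k)}$ can be dropped. What remains is
$$\epsilon^2\sigma(\tau+S)+\epsilon^4\tau(\tau+S)\,\sigma S=\Omega(1).$$
Since $\sigma(\tau+S)\le2\tau S$, the square of the first summand is at most twice the second. Hence the second is $\Omega(1)$.

In both cases,
$$\epsilon^4\tau(\tau+S)\bigl(\ln^2(2S)+\sigma S\bigr)=\Omega(1).$$
Substituting $\epsilon=4\Delta$, $\tau=T/n$, and $\sigma=S/n$ proves Theorem 4. ∎
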